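# Prescribing the essential critical points of one-dimensional Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

As the variance $t$ of a one-dimensional Gaussian mixture grows, its critical points collide and disappear at certain points $(x,t)$ of the upper half-plane. We show that these points can be prescribed. Any $n-1$ points, with repetitions allowed, are exactly the collision points of some mixture of $n$ Gaussians with common variance and positive weights. Any finite or infinite sequence of points $(x_k,t_k)$ with $A\le x_k\le B$ and $S=\sum t_k<\infty$ is realised exactly by a mixing measure supported in $[A-7\sqrt S,\,B+7\sqrt S]$. The second result rests on a tail inequality for signed sums of Gaussians with different means and variances, in which the number of terms does not appear.

## 1 Introduction

Let $\nu$ be a compactly supported probability measure on $\mathbb R$, and let $\varphi_t(x)=(2\pi t)^{-1/2}e^{-x^2/2t}$. The *Gaussian mixture with mixing measure $\nu$ and variance $t$* is
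$$f(x,t)=\int\varphi_t(x-y)\,d\nu(y).$$
It solves $\partial_tf=\frac12\partial_x^2f$ in the half-plane $\mathbb H=\mathbb R\times(0,\infty)$. If $\nu=\sum_{i=1}^n w_i\delta_{\mu_i}$ with $\mu_1<\dots<\mu_n$ and $w_i>0$, the mixture has *$n$ components*, with means $\mu_i$ and weights $w_i$. Throughout, $v=\partial_xf$.

Following Doan and Novikov [DN], we call $(x,t)\in\mathbb H$ an *essential critical point* if $v(\cdot,t)$ has a zero of order $r\ge2$ at $x$. These are the critical points of $f$ as a function of two variables. We call $t$ the *height* of the point and $\lfloor r/2\rfloor$ its *multiplicity*. The essential critical points, repeated according to multiplicity, form a multiset $\mathcal E(\nu)$.

The next lemma collects classical facts going back to Sturm (see [A], [S]). Let $Z_I(t)$ be the number of zeros of $v(\cdot,t)$ in an interval $I$, counted with their orders.

**Lemma 1.**

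*(a) If $\nu$ is supported in an interval of length $D$, then all real zeros of $v(\cdot,t)$ lie in that interval, and $Z_{\mathbb R}(t)=1$ for $t>D^2/4$.*

*(b) If $v$ does not vanish on the vertical sides of a compact rectangle $I\times[\tau,\tau']\subset\mathbb H$, then $Z_I(\tau)-Z_I(\tau')$ is twice the number of points of $\mathcal E(\nu)$ in $I\times[\tau,\tau')$. In particular,*
$$Z_{\mathbb R}(\tau)=1+2\,\#\{\text{points of }\mathcal E(\nu)\text{ of height}\ge\tau\}.\tag{1}$$

*(c) A mixture with $n$ components has exactly $n-1$ essential critical points, counted with multiplicity.*

*Proof.* (a) Outside the interval, $\varphi_t'(x-y)$ has one sign on the support of $\nu$. Moreover $\partial_x^2\ln f=-1/t+\mathrm{Var}/t^2$, where $\mathrm{Var}\le D^2/4$ is the variance of the probability measure proportional to $\varphi_t(x-y)\,d\nu(y)$.

(b) Let $x_0$ be a zero of $v(\cdot,t_0)$ of order $r$. For $t$ near $t_0$, the entire function $v(\cdot,t)$ has exactly $r$ complex zeros near $x_0$. By Taylor's formula and the heat equation, as $\epsilon\to0$,
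$$\epsilon^{-r}v(x_0+\epsilon z,t_0-\epsilon^2)\to c\,\mathrm{He}_r(z),\qquad \epsilon^{-r}v(x_0+\epsilon z,t_0+\epsilon^2)\to c\,i^{-r}\mathrm{He}_r(iz)$$
locally uniformly in $z\in\mathbb C$. Here $c\neq0$, and $\mathrm{He}_r$ is the monic Hermite polynomial for the weight $\varphi_1$, whose zeros are real and simple.

By Hurwitz's theorem and conjugation symmetry, the $r$ zeros are simple for $t\ne t_0$ near $t_0$. All of them are real before $t_0$, and $r-2\lfloor r/2\rfloor$ of them are real after $t_0$. Compactness of $[\tau,\tau']$ gives (b).

(c) Up to the factor $e^{-x^2/2t}$, the function $v(\cdot,t)$ is a sum of $n$ exponentials with linear coefficients. Hence $Z_{\mathbb R}(t)\le2n-1$ by Rolle's theorem [PS, Part V]. For small $t$ there is a maximum near each mean and a minimum between consecutive maxima, so equality holds. Now apply (1). □

The lemma says how many collisions take place. We ask where and when they can take place.

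**Problem 1.** Which multisets in $\mathbb H$ occur as $\mathcal E(\nu)$ for a mixture with $n$ components? How long an interval is needed to support a measure with prescribed essential critical points?

For the Poisson kernel in place of the Gaussian, the first question is answered by Heins' theorem that the critical points of a finite Blaschke product can be prescribed [H]. Its proof uses conformal metrics, which are not available here.

In scale-space theory, essential critical points are called *top points*. They have been used to represent band-limited signals [JSGA] and as constraints in image reconstruction [KFPH]. Making given points essential is a linear condition on $\nu$. The difficulty in Problem 1 is to keep $\nu$ positive, exclude all other essential points, and control the number of components or the support.

**Theorem 1.** *Let $\mathcal P$ be any multiset of $n-1$ points of $\mathbb H$, and let $c\in\mathbb R$. There is a mixture with $n$ components such that $\mathcal E(\nu)=\mathcal P$ and $\int y\,d\nu=c$.*

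Thus Lemma 1(c) is the only restriction. The heights of the essential critical points are the squares of Silverman's critical bandwidths [S], so these are also arbitrary when the weights are free.

The second theorem bounds the support independently of the number of points, and therefore applies to infinite sequences.

**Theorem 2.** *Let $\mathcal P=((x_k,t_k))_k$ be a non-empty finite or infinite sequence in $\mathbb H$ with $A\le x_k\le B$ and $S=\sum_kt_k<\infty$. Put $J=[A-7\sqrt S,\,B+7\sqrt S]$.*

*(a) There is a probability measure $\nu$ on $J$ with $\mathcal E(\nu)=\mathcal P$.*

*(b) Let $\mathcal P$ be finite and $0<\tau<\min t_k$. For every sufficiently large $n$, there is a mixture with $n$ components, equal weights and means in $J$, whose essential critical points of height at least $\tau$ are exactly $\mathcal P$.*

Part (b) concerns the equal-weight mixtures of [DN].

The closest quantitative results count modes at a single variance. For large $D$, a mixture of variance $1$ whose mixing measure lies in an interval of length $D$ has $O(D^2)$ modes [DYPS]. This order is attained [KK], [PW]. The latter statement is the special case of Theorem 2 in which all the points equal $(0,2)$.

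Conversely, order the heights so that $t_1\ge t_2\ge\cdots$. By [DYPS] and Lemma 1, any interval supporting a measure with $\mathcal E(\nu)=\mathcal P$ contains all the $x_k$ and has length at least a constant times $\sup_k\sqrt{kt_k}$. So if $[A,B]$ is chosen minimal and the heights are within a factor $2$ of each other, the length of $J$ is optimal up to an absolute constant. It also follows that the hypothesis $\sum t_k<\infty$ cannot be weakened to $\sum t_k^q<\infty$ for any $q>1$.

The main step towards Theorem 2 is an inequality for signed sums. For a finite multiset $\mathcal P$, let $V(\mathcal P)$ be the real span of the functions
$$y^je^{-(y-x)^2/2t},\qquad (x,t)\in\mathcal P,\quad 0\le j<2\cdot\text{multiplicity of }(x,t).$$

**Theorem 3.** *Let $\mathcal P=((x_k,t_k))_{k=1}^m$ satisfy $x_k\le0$ and $\sum t_k\le S$. For all $p\in V(\mathcal P)$ and $L\ge4$,*
$$\int_{L\sqrt S}^\infty p^2\,dy\le2Le^{5-L^2/2}\int_0^\infty p^2\,dy.$$

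Range inequalities of this kind are classical for a polynomial times one Gaussian, and for sums of exponentials (see [BE]). Here the means and the variances vary simultaneously.

## 2 Finite case

We prove Theorem 1 by moving all the prescribed points to one point, where the problem becomes a question about quadrature. Degree arguments of this type have been used for quadrature formulae by Barrow [B]. We first show that solutions cannot degenerate along the way.

**Lemma 2.** *Let $\nu_j\to\nu$ weakly, with all supports in one bounded interval. Let $P\in\mathbb H$ have multiplicity $r\ge0$ in $\mathcal E(\nu)$. Then $P$ has arbitrarily small neighbourhoods which contain exactly $r$ points of $\mathcal E(\nu_j)$ for all large $j$.*

*Proof.* By Lemma 1(b), the set $\mathcal E(\nu)$ has no accumulation point in $\mathbb H$. Choose a small closed rectangle centred at $P$ which contains no other point of $\mathcal E(\nu)$, and on whose vertical sides $v\neq0$. The zeros of $v$ on its horizontal sides are simple.

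The functions $v_j$ corresponding to $\nu_j$ converge to $v$ in $C^1$ on the rectangle. So for large $j$ they have no zeros on the vertical sides, and on each horizontal side they have as many zeros as $v$, all simple. Apply Lemma 1(b) to $\nu$ and $\nu_j$. □

Let $M$ be the set of probability measures with exactly $n$ atoms. The means and weights identify $M$ with an open subset of $\mathbb R^{2n-1}$. Write $b(\nu)=\int y\,d\nu$.

**Lemma 3.** *For a compact set $K\subset\mathbb H$ and $R>0$, the set of $\nu\in M$ with $\mathcal E(\nu)\subset K$ and $|b(\nu)|\le R$ is compact.*

*Proof.* Let $K_0$ be the projection of $K$ to the $x$-axis, and let $T$ exceed all heights in $K$. By (1), $f(\cdot,T)$ has only one critical point.

Consider a connected component $I$ of $\bigcup_i[\mu_i-\sqrt T,\mu_i+\sqrt T]$ which does not meet $K_0$. For $t\le T$, all critical points of $f(\cdot,t)$ in $I$ are non-degenerate. At the endpoints of $I$ we have $\partial_x^2f\ge0$, so no maximum lies there. By the implicit function theorem, the number of maxima in $I$ is constant for $0<t\le T$. For small $t$ it is at least the number of means in $I$.

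Consequently at most one mean lies in such a component. If there is one, call it *exceptional*; then $f(\cdot,T)$ has a maximum within $\sqrt T$ of it. All other means are within $2n\sqrt T$ of $K_0$, and so lie in a fixed interval $[-R',R']$.

Suppose that along a sequence of measures the exceptional mean tends to $\pm\infty$. Its weight tends to zero because $|b(\nu)|\le R$. Hence eventually
$$v(-R'-1,T)>0>v(R'+1,T).$$
This gives a second critical point of $f(\cdot,T)$, a contradiction. Thus all means are bounded.

Any sequence in our set therefore has a subsequence along which the means, the weights and the $n-1$ essential critical points converge. The limit measure has at most $n$ atoms. By Lemma 2 it has $n-1$ essential critical points, all in $K$. By Lemma 1(c) it has exactly $n$ atoms. □

Assume $n\ge2$, the case $n=1$ being trivial, and put $m=n-1$. A continuous map $M\to\mathbb R^{2n-1}$ with compact zero set has a Brouwer degree at $0$. This degree is invariant under homotopies whose zeros stay in a compact subset of $M$.

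**Proposition 1.** *Let $G(\nu)=(\partial_x^jv(0,1)/j!)_{0\le j<2m}$. The map $(b,G):M\to\mathbb R^{2n-1}$ has degree $\pm1$ at $0$.*

*Proof.* Put $\Gamma=G^{-1}(0)$. For $\nu\in\Gamma$, Lemma 1(c) shows that $\mathcal E(\nu)$ consists of $m$ copies of $(0,1)$. By Lemma 3, $b$ is a proper function on $\Gamma$. Hence the degree at $(c,0)$ is defined and does not depend on $c$.

We have
$$\partial_x^jv(0,1)=\sum_iw_i\varphi_1(\mu_i)\,\mathrm{He}_{j+1}(\mu_i).$$
So $\nu\in\Gamma$ exactly when the nodes $\mu_i$, with normalised weights proportional to $w_i\varphi_1(\mu_i)$, integrate all polynomials of degree at most $2n-2$ correctly against $\varphi_1$.

In that case $\prod(y-\mu_i)$ is orthogonal to polynomials of degree at most $n-2$. It therefore equals $\mathrm{He}_n-\alpha\mathrm{He}_{n-1}$, where $\alpha=\sum\mu_i$. Conversely, for each real $\alpha$ this polynomial has $n$ simple real zeros [Sz, §3.3]. The interpolatory rule at these zeros is exact to degree $2n-2$. Its weights are positive, being the integrals of the squared Lagrange polynomials. Thus $\alpha:\Gamma\to\mathbb R$ is a homeomorphism.

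Next, $G$ is a submersion along $\Gamma$. Otherwise there is a non-zero combination $q$ of $\mathrm{He}_1,\dots,\mathrm{He}_{2n-2}$ such that the differential of $\sum w_i(q\varphi_1)(\mu_i)$ vanishes at a point of $\Gamma$. Then $(q\varphi_1)'(\mu_i)=0$ for all $i$, and the values $(q\varphi_1)(\mu_i)$ are equal. Their common value is zero because $G=0$. So $q$ has $n$ double zeros, which is impossible.

The reflection $y\mapsto-y$ preserves $\Gamma$ and changes the signs of $\alpha$ and $b$. Being proper, $b$ therefore tends to opposite infinities at the two ends of the smooth curve $\Gamma$. Along $\Gamma$, the Jacobian of $(b,G)$ is the derivative of $b|_\Gamma$ times a continuous non-vanishing factor. The signed number of preimages of a regular value of $b|_\Gamma$ is $\pm1$, and the proposition follows. □

*Proof of Theorem 1.* First let the points $P_1,\dots,P_m$ of $\mathcal P$ be distinct. Consider
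$$F(\nu)=\big(b(\nu)-c,\ v(P_1),\ \partial_xv(P_1),\ \dots,\ v(P_m),\ \partial_xv(P_m)\big).$$
By Lemma 1(c), every zero of $F$ has $\mathcal E(\nu)=\mathcal P$.

Move $c$ continuously to $0$ and each $P_k$ to $(k,1)$, keeping the points distinct. Then replace the last $2m$ components of $F$ by the successive divided differences of $v(\cdot,1)$ at the nodes $s,s,2s,2s,\dots,ms,ms$, with $s=1$. This is an invertible linear change. Finally let $s$ decrease to $0$, arriving at $(b,G)$.

During both homotopies the essential critical points of every zero are known, and they stay in a compact subset of $\mathbb H$. By Lemma 3 the zeros stay in a compact subset of $M$. By Proposition 1, $F$ has degree $\pm1$, so it has a zero.

If $\mathcal P$ has repeated points, approximate it by sets of distinct points and pass to a limit using Lemmas 3 and 2. □

We do not know whether the mixture in Theorem 1 is unique.

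## 3 General case

The bound on the means in Lemma 3 depends on $n$, so Theorem 2 needs a different construction. The plan is as follows.

1. Compare $V(\mathcal P)$ with a space of odd functions built from Gaussians centred at $0$, by counting non-intersecting walks (Proposition 2).
2. Estimate the tails in the second space (Lemma 4 and Proposition 3). This gives Theorem 3.
3. Use Theorem 3 to impose the conditions at $\mathcal P$ by a small correction of a trapezoidal density. The correction has so few jumps that no further essential critical point can occur.

Until the proof of Theorem 3, assume that
$$x_k\le0,\qquad t_1>\dots>t_m>0,\qquad \sum t_k\le1.$$
Consider the following two $2m$-dimensional subspaces of $L^2(0,\infty)$:
$$V=\operatorname{span}\{\varphi_{t_k}(y-x_k),\ \varphi'_{t_k}(y-x_k)\}_k,\qquad \widetilde V=\operatorname{span}\{\varphi'_{t_k}(y),\ \varphi'''_{t_k}(y)\}_k.$$
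Fix $L>0$. For an orthonormal basis $(e_i)$ of $V$, let $T$ be the matrix $\big(\int_L^\infty e_ie_j\big)$. Define $\widetilde T$ in the same way from $\widetilde V$. Both matrices have their eigenvalues in $[0,1]$.

We shall use Daykin's inequality [D]: for finite sets $X,Y\subset\mathbb Z^d$,
$$|X|\,|Y|\le|X\wedge Y|\,|X\vee Y|.\tag{2}$$
Here $X\wedge Y$ and $X\vee Y$ consist of the coordinatewise minima and maxima of an element of $X$ and an element of $Y$.

The next proof borrows three ideas. They are the determinant formula of Karlin and McGregor [KM], the absence of signs when paths start in adjacent pairs, familiar from tilings with holes [CEKZ], and monotonicity of non-intersecting paths with respect to a wall, as in [CH].

**Proposition 2.** $\det(1-T)\ge\det(1-\widetilde T)$.

*Proof. Step 1: histories.* For small $h>0$, choose even integers $n_1>\dots>n_m>0$ and odd integers $a_k\le1$ such that $n_kh^2\to t_k$ and $a_kh\to x_k$ as $h\to0$.

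A *configuration* is a finite strictly decreasing sequence of integers of equal parity. There are two operations on configurations.

- A *step* changes every entry by $\pm1$, so that the result is again strictly decreasing.
- An *insertion at $a$* adds the entries $a+2$ and $a$. It is allowed only if both are absent.

A *history* starts from the empty configuration. It makes an insertion at $a_1$, then $n_1-n_2$ steps, then an insertion at $a_2$, and so on, ending with an insertion at $a_m$ and $n_m$ steps. All entries are odd at the insertions and at the end. A *wall history* is defined in the same way, except that every insertion is at $1$ and all entries must remain positive throughout.

Let $W_n(j)$ be the number of walks from $0$ to $j$ with $n$ steps $\pm1$. Put
$$u_{2k-1}(j)=W_{n_k}(j-a_k-2),\qquad u_{2k}(j)=W_{n_k}(j-a_k).$$
We claim that the number of histories ending at $(y_1,\dots,y_{2m})$ is $\det(u_i(y_l))$. This follows by induction on the operations, keeping one function for each entry inserted so far.

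A step applies the matrix $\mathbf 1_{|j'-j|=1}$ to all the functions. The minor of this matrix between configurations $y'$ and $y$ equals $1$ if $y\to y'$ is a step, and $0$ otherwise. Indeed, entries at distance at least $2$ cannot reverse their order, so only the identity permutation contributes. The Cauchy–Binet formula gives the induction step.

An insertion appends the indicator functions of $a+2$ and $a$. The new determinant vanishes unless both numbers occur in the configuration. If they occur, they occupy adjacent columns. Expansion along the last two rows then gives the old determinant at the remaining entries, with sign $+$. This proves the claim.

The same argument on the positive integers, together with the reflection principle, shows that wall histories are counted by $\det(\tilde u_i(y_l))$, where
$$\tilde u_{2k-1}(j)=W_{n_k}(j-3)-W_{n_k}(j+3),\qquad \tilde u_{2k}(j)=W_{n_k}(j-1)-W_{n_k}(j+1).$$

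*Step 2: minima and maxima.* Record a history of either kind as an integer vector by listing all its configurations. We claim that the coordinatewise minimum of a history and a wall history is a history, and that their maximum is a wall history.

Minima and maxima of strictly decreasing sequences are strictly decreasing, and the maximum has positive entries. During a step, each coordinate of the minimum or maximum changes by an odd number of modulus at most $1$, hence by $\pm1$.

It remains to check an insertion. Let $(y_1,\dots,y_N)$ and $(z_1,\dots,z_N)$ be the configurations of the history and the wall history just before it. All $z_l$ are at least $5$, since $1$ and $3$ are absent. If exactly $i$ of the $y_l$ exceed $a+2$, the new configurations are
$$(y_1,\dots,y_i,a+2,a,y_{i+1},\dots,y_N)\quad\text{and}\quad(z_1,\dots,z_N,3,1).$$
Since $a\le1$, the first sequence is at most the second from place $i+1$ on, both before and after the insertion. The first $i$ entries of the minimum exceed $a+2$. So the minimum undergoes an allowed insertion at $a$, and the maximum an allowed insertion at $1$.

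*Step 3: comparison.* Let $\Omega$ be the set of ordered pairs of histories with a common final configuration whose entries are all positive. Let $\widetilde\Omega$ be the corresponding set for wall histories. Let $X\subset\Omega$ and $\widetilde X\subset\widetilde\Omega$ consist of the pairs whose largest final entry exceeds $L/h$.

By Step 2, $X\wedge\widetilde\Omega\subset\Omega$ and $X\vee\widetilde\Omega\subset\widetilde X$. Hence (2) gives
$$|X|\,|\widetilde\Omega|\le|\Omega|\,|\widetilde X|.\tag{3}$$
By Step 1 and the Cauchy–Binet formula,
$$|\Omega|=\det\Big(\sum_{j>0}u_i(j)u_l(j)\Big),\qquad|\Omega|-|X|=\det\Big(\sum_{0<j\le L/h}u_i(j)u_l(j)\Big),$$
with sums over odd $j$. The same formulae hold with tildes.

*Step 4: the limit.* Put $\Delta u(j)=u(j+1)-u(j-1)$. Let $n$ be even with $nh^2\to t$, and fix $r\ge0$. Consider the step function equal to $2^{-n}(2h)^{-r-1}\Delta^rW_n(j)$ on $[h(j-1),h(j+1))$, for $j\equiv r\pmod 2$. It converges to $\varphi_t^{(r)}$ in $L^2(\mathbb R)$.

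Indeed, its Fourier transform is
$$\cos^n(h\xi)\Big(\frac{i\sin h\xi}{h}\Big)^r\frac{\sin h\xi}{h\xi},$$
which converges pointwise to $(i\xi)^re^{-t\xi^2/2}$. By periodisation, the squared norm of this transform is
$$\int_{|\xi|\le\pi/2h}\cos^{2n}(h\xi)\Big(\frac{\sin h\xi}h\Big)^{2r}d\xi.$$
The integrand is at most $\xi^{2r}e^{-nh^2\xi^2}$, so the norms converge too.

The ratio of the two Gram determinants in Step 3 is unchanged by an invertible linear change of the functions. Replace $u_{2k-1},u_{2k}$ by $u_{2k}-u_{2k-1},u_{2k}$. Replace $\tilde u_{2k-1}=-(\Delta^3+3\Delta)W_{n_k}$ and $\tilde u_{2k}=-\Delta W_{n_k}$ by $\Delta^3W_{n_k}$ and $\Delta W_{n_k}$.

After normalisation, the Gram matrices converge to those of the bases defining $V$ and $\widetilde V$. In particular, $\Omega$ and $\widetilde\Omega$ are non-empty for small $h$, and
$$1-\frac{|X|}{|\Omega|}\to\det(1-T),\qquad 1-\frac{|\widetilde X|}{|\widetilde\Omega|}\to\det(1-\widetilde T).$$
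The proposition now follows from (3). □

The substitution $\lambda=y^2/2$ reduces $\widetilde V$ to sums of exponentials. For these we use a Blaschke product, a standard device in the theory of Müntz polynomials [N], [BE].

**Lemma 4.** *Let $s_k\ge s>0$ and $\sum1/s_k\le1$. Every finite sum $q(\lambda)=\sum(c_k+d_k\lambda)e^{-s_k\lambda}$ satisfies*
$$\int_0^\infty e^{s\lambda}q^2\,d\lambda\le81^s\int_0^\infty q^2\,d\lambda.$$

*Proof.* Let $Q(z)$ be the Laplace transform of $q$, and put
$$R(z)=Q(z)\prod_k\Big(\frac{z+s_k}{z-s_k}\Big)^2.$$
This rational function vanishes at infinity and has poles only at the points $s_k$. So it belongs to the Hardy space $H^2$ of the left half-plane. Its $L^2$ norm on the line $\operatorname{Re}z=-s/2$ is therefore at most its norm on the imaginary axis, where $|R|=|Q|$.

By convexity, $\ln\frac{1+u}{1-u}\le2u\ln3$ for $0\le u\le\frac12$. Hence on the line $\operatorname{Re}z=-s/2$,
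$$|Q|\le|R|\prod_k\Big(\frac{1+s/(2s_k)}{1-s/(2s_k)}\Big)^2\le9^s|R|.$$
Apply Plancherel's theorem on the two lines. □

**Proposition 3.** *For $L\ge4$ we have $\operatorname{tr}\widetilde T\le2Le^{5-L^2/2}$.*

*Proof.* Orthonormalise the basis of $\widetilde V$ in the order $k=m,m-1,\dots,1$. Each of the two functions obtained at index $k$ has the form $e(y)=y\,q(y^2/2)$, where $q$ satisfies the hypotheses of Lemma 4 with $s=1/t_k\ge1$. We have
$$1=\int_0^\infty\sqrt{2\lambda}\,q^2\,d\lambda\ge\int_{1/2}^\infty q^2\,d\lambda.$$
The function $ye^{-sy^2/2}$ decreases for $y\ge1$. Applying Lemma 4 to $q(\lambda+\frac12)$, we obtain
$$\int_L^\infty e(y)^2dy\le Le^{-s(L^2-1)/2}\int_{1/2}^\infty e^{s(\lambda-1/2)}q^2\,d\lambda\le Le^{-s(L^2/2-5)},$$
because $\frac12+\ln81<5$.

Since $L^2/2-5\ge1$ and $e^{1-s}\le1/s$, the last expression is at most $t_kLe^{5-L^2/2}$. Sum over the $2m$ basis functions. □

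*Proof of Theorem 3.* By scaling, let $S=1$. If the $t_k$ are distinct, Proposition 2 gives
$$1-\|T\|\ge\det(1-T)\ge\det(1-\widetilde T)\ge1-\operatorname{tr}\widetilde T.$$
The norm $\|T\|$ is the maximum of $\int_L^\infty p^2\big/\int_0^\infty p^2$ over non-zero $p\in V$. So Proposition 3 proves the theorem in this case.

In general, replace a point $(x,t)$ of multiplicity $r$ by the points $(x-j\epsilon,t)$, $0\le j<r$. The derivatives of $\varphi_t(y-x)$ in $x$ of order less than $2r$ are $L^2$ limits of divided differences at these centres, each taken twice. Then decrease the variances slightly to make them distinct. Thus every $p\in V(\mathcal P)$ is an $L^2$ limit of functions for which the inequality is proved. □

To exclude unwanted points we use Laguerre's form of the rule of signs [PS, Part V].

**Lemma 5.** *Let $\eta\ne0$ be a compactly supported signed measure. Suppose that $\mathbb R$ can be divided into $N$ intervals, possibly single points, on each of which $\eta$ has constant sign. Then $\varphi_t*\eta$ has at most $N-1$ real zeros, counted with their orders.*

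*Proof.* After absorbing $e^{-y^2/2t}$ into $\eta$ and rescaling $x$, it suffices to treat $\Lambda(x)=\int e^{xy}d\eta(y)$. If $\eta$ has one sign, there are no zeros.

Otherwise, let $\gamma$ be the common endpoint of two adjacent intervals of opposite signs. Then $e^{\gamma x}(e^{-\gamma x}\Lambda)'$ is the transform of the non-zero measure $(y-\gamma)\eta$, which needs at most $N-1$ intervals. Use Rolle's theorem and induction. □

*Proof of Theorem 2.* By scaling, let $S=1$. In the first three steps $\mathcal P$ is a finite sequence of $m$ points, and we use only $\sum t_k\le1$.

*Step 1.* Let $I=[A-6,B+6]$, and let $\|\cdot\|$ be the maximum norm on $I$. Put $\epsilon_L=2Le^{5-L^2/2}$. For $p\in V(\mathcal P)$ and $L\in\{5,6\}$, Theorem 3 gives
$$\int_{B+L}^\infty p^2\le\frac{\epsilon_L}{1-\epsilon_L}\int_B^{B+L}p^2\le\frac{L\epsilon_L}{1-\epsilon_L}\|p\|^2.$$
Here $\epsilon_5<0.006$ and $\epsilon_6<0.00003$. The reflected estimate holds to the left of $A$. By the Cauchy–Schwarz inequality,
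$$\Big|\int_{B+5}^{B+6}p\Big|\le\frac{\|p\|}5,\qquad\Big|\int_{B+6}^{B+7}p\Big|\le\frac{\|p\|}{50},\qquad\Big|\int_{A-7}^{A-6}p\Big|\le\frac{\|p\|}{50}.$$

Let $g=p+c$ with $c$ constant. The first estimate gives $|c|\le\|g\|+\|p\|/5$, hence $\|p\|\le\frac52\|g\|$. The functional
$$\ell(g)=\int_{A-7}^{A-6}g-\int_{B+6}^{B+7}g$$
vanishes on constants. Therefore $|\ell(g)|\le\|g\|/10$ on the space $U=V(\mathcal P)+\mathbb R$, whose dimension is at most $2m+1$.

*Step 2.* The unit ball of the dual of $(U,\|\cdot\|)$ is the convex hull of the evaluations $\pm\delta_y$, $y\in I$. By Carathéodory's theorem, applied in a supporting hyperplane, each boundary point is a convex combination of at most $2m+1$ of them. So $\ell$ is represented on $U$ by a signed measure $\theta$ on $I$ with at most $2m+1$ atoms and total variation at most $1/10$. Put
$$\eta=\mathbf 1_{[A-7,A-6]}\,dy-\theta-\mathbf 1_{[B+6,B+7]}\,dy,\qquad\rho(y)=\eta((-\infty,y]).$$
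The measure $\eta$ annihilates $U$, and in particular has total mass zero. Thus $\rho$ vanishes outside $J$. It rises linearly from $0$ to $1$, stays within $1/10$ of $1$ on $I$, and falls linearly back to $0$. Let $\nu$ be the probability measure with density proportional to $\rho$.

*Step 3.* For this measure, $v$ is a positive multiple of $\varphi_t*\eta$. Since $\eta$ annihilates $V(\mathcal P)$, we have $\partial_x^jv=0$ for $j<2r$ at each point of multiplicity $r$ in $\mathcal P$. Hence $\mathcal P\subset\mathcal E(\nu)$ as multisets.

On the other hand, Lemma 5 applies with $N\le2m+3$, so $Z_{\mathbb R}(t)\le2m+2$ for every $t>0$. By (1), $\mathcal E(\nu)$ has at most $m$ points. Thus $\mathcal E(\nu)=\mathcal P$.

*Step 4.* If $\mathcal P$ is infinite, apply the construction to its first $m$ points. This gives measures $\nu_m$ on the same interval $J$, and a subsequence converges weakly to a probability measure $\nu$ on $J$. Since $t_k\to0$, the sequence $\mathcal P$ has no accumulation point in $\mathbb H$. Lemma 2 gives $\mathcal E(\nu)=\mathcal P$, which completes (a).

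*Step 5.* For (b), take $\nu$ from Step 2 and a basis $(p_i)$ of $V(\mathcal P)$. The conditions $\int p_i'\,d\nu=0$ say precisely that $\mathcal P\subset\mathcal E(\nu)$.

The functions $p_i''$ are linearly independent on $J$, because an element of $V(\mathcal P)$ which is affine on an interval is zero. The density of $\nu$ is positive inside $J$. We may therefore choose smooth functions $\xi_l$, compactly supported inside $J$, such that the square matrix $\big(\int p_i''\xi_l\,d\nu\big)$ is invertible. For a small vector $a$, the map $\psi_a(y)=y+\sum a_l\xi_l(y)$ is an increasing diffeomorphism of $J$.

Let $y_1<\dots<y_n$ be the quantiles of $\nu$ at the levels $(j-\frac12)/n$. The maps
$$\Phi_n(a)=\Big(\frac1n\sum_jp_i'(\psi_a(y_j))\Big)_i$$
converge uniformly near $0$ to $\Phi(a)=\big(\int p_i'\circ\psi_a\,d\nu\big)_i$. We have $\Phi(0)=0$, and $D\Phi(0)$ is invertible. By stability of the degree, $\Phi_n$ has a zero $a^{(n)}$ for all large $n$, with $a^{(n)}\to0$.

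Let $\nu_n$ give equal weights to the $n$ distinct points $\psi_{a^{(n)}}(y_j)$. Then $\mathcal P\subset\mathcal E(\nu_n)$, and $\nu_n\to\nu$ weakly. For $\nu$, the function $v(\cdot,\tau)$ has exactly $2m+1$ real zeros, all simple. The same therefore holds for $\nu_n$ when $n$ is large. By (1), $\nu_n$ has exactly $m$ essential critical points of height at least $\tau$, and these are the points of $\mathcal P$. □
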